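\documentclass[final,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ri}{{\rm i}}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Nearly linear time capacitance extraction for low-density rectilinear conductors in 3-D layered media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, the capacitance problem for rectilinear conductors of low density in a layered dielectric is solved in nearly linear time. The conductor surfaces consist of $n$ axis-parallel rectangular panels, each lying in one layer, and no cube meets more than $\kappa$ panels at least as large as itself. The medium has $L$ interfaces and permittivity contrast $K$, and all coordinates are integers between $0$ and $R$. For prescribed voltages, a randomized algorithm computes the surface charge with relative error $\delta$ in the energy norm, using an expected number $(n+L)(\kappa\log(KR/\delta))^{O(1)}$ of operations in exact arithmetic. The error is measured against the exact solution, with its edge and corner singularities. The bound covers the discretization, the evaluation of layered potentials and the iterative solution. The main tool is a hierarchy of boxes adapted to the medium, on which Poincar\'e and cut-off inequalities hold with absolute constants, however many interfaces a box contains. It yields a sparse resistor network which, together with local terms, reproduces the layered electrostatic energy up to logarithmic factors. As a result, $O(\log^3(KR)\log(1/\delta))$ iterations suffice.
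\end{abstract}
\end{frontmatter}

\section{Introduction}

The interconnects of an integrated circuit are largely rectilinear conductors inside a stack of planar dielectric layers, and computing their capacitances is a basic step in circuit design (cf. \cite{yu}). Integral equation methods accelerated by the fast multipole method (FMM) \cite{gr} have been used for this task since FastCap \cite{fastcap}. When the kernel is the Green's function of the layered medium, unknowns are needed only on the conductors (cf. \cite{zhao}). Wang, Zhang and Cai \cite{wzc} developed an FMM for this kernel by means of equivalent polarization sources, and named capacitance extraction as its intended application. They proved the exponential convergence of the expansions in \cite{wzc2}.

A fast matrix-vector product does not yet give a fast solution of the capacitance problem. First, with $L$ interfaces the method of \cite{wzc} runs a separate FMM for each of $4L^2$ reaction components. Second, the number of iterations depends on the mesh, the conductors and the medium. Comparison with the free space operator bounds the condition number only by the contrast $K$, and the constants of standard boundary element preconditioners such as \cite{sw} depend on the surface. Third, the charge density is singular at edges and corners. Geometric meshes and high degrees resolve these singularities in a homogeneous medium (cf. \cite{hms}), but one needs a rate that is uniform in the conductors and the layers. Solvers based on hierarchical matrices or the FFT work well in practice on a given discretization (e.g., \cite{chai,voxcap}), and low-rank approximations independent of the contrast are known to exist in a suitable norm \cite{beb}. We are not aware of a published bound for the whole problem that is nearly linear in the size of the input and polylogarithmic in the accuracy and the contrast.

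In this paper, we prove such a bound. We assume that the conductor surfaces are given as $n$ axis-parallel rectangles, each in one layer, that any cube meets at most $\kappa$ rectangles at least as large as itself, and that all coordinates are integers in $[0,R]$. We show that the charge induced by given voltages can be computed to relative accuracy $\delta$ in the energy norm with an expected number
\begin{equation}\label{cost}
(n+L)\Big(\kappa\log\frac{KR}{\delta}\Big)^{O(1)}
\end{equation}
of operations in exact arithmetic (Theorem \ref{thm:main}). Layers that cut no side wall of a conductor enter only through the additive term $L$, and their thicknesses and permittivities only through logarithms. This is a complexity theorem: we have neither optimized the exponent nor implemented the method.

The central step is a two-sided estimate of the layered energy by local terms and the energy of a resistor network (Theorem \ref{thm:net}). Ordinary cubes cannot be used for it, because their Poincar\'e constants can be of order $K$. A mesh that resolves all layers around all panels can have $nL$ cells or more. We use instead boxes whose height is chosen so that they conduct equally well, up to constants and a fixed enlargement, in the horizontal and vertical directions.

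Several ingredients have earlier sources. The harmonic coordinate was used for layered coefficients by Babu\v ska, Caloz and Osborn \cite{bco}. The product of length and mass that selects our boxes is the one in the Kac--Krein criterion for strings \cite{kk}, and the stopping rule is of the Fefferman--Phong type \cite{fef}. Boman, Hendrickson and Vavasis \cite{bhv} reduced finite element systems to graph Laplacians, which can be solved by the algorithm of Spielman and Teng \cite{st}. Our iteration is a variant of the fictitious space method \cite{nep}. Our summation scheme uses the exponential sums of \cite{bm,jg} and the contour quadrature of \cite{tws} in place of multipole expansions.

The paper proceeds as follows. In Section 2, the adapted boxes are constructed. Section 3 states the main theorem and presents the network, the discretization, the summation scheme and the algorithm. Convergence and complexity are proved in Section 4, and Section 5 concludes. The approximation theorem for the charge density is proved in the Appendix.

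\section{A hierarchy of boxes adapted to the layered medium}

In this section, we first rewrite the energy in the harmonic coordinate and define a sequence of nested vertical partitions. We then prove the local inequalities on which the solver rests. No conductors are involved yet.

\subsection{The energy in the harmonic coordinate}

Write $\bs r=(\bs x,z)$ with $\bs x\in\mathbb R^2$. The permittivity $\eps=\eps(z)$ is constant in each of the layers separated by the interfaces $z=d_\ell$, $\ell=0,\dots,L-1$. We assume
\begin{equation}\label{medium}
1\le\eps\le K,\qquad d_\ell\in\{0,1,\dots,R\},
\end{equation}
where $R\ge2$ is an integer, and we put $J=\lceil\log_2(8KR)\rceil$. Distances and diameters are taken in the maximum norm, and $\lambda\Omega$ is the concentric dilate of an interval or box $\Omega$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve absolute constants only.

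Let $E_\Omega(v)=\int_\Omega\eps|\nabla v|^2d\bs r$ and $E=E_{\mathbb R^3}$. The completion of $C_c^\infty(\mathbb R^3)$ under $E$ is denoted by $\mathcal V$. It is contained in $L^6(\mathbb R^3)$. Define a coordinate and a measure by
\[
\zeta(z)=\int_0^z\frac{dz'}{\eps(z')},\qquad d\mm=\eps\,dz=\eps^2d\zeta .
\]
Then
\begin{equation}\label{energy}
E_\Omega(v)=\int_\Omega|\partial_\zeta v|^2\,d\bs x\,d\zeta+\int_\Omega|\nabla_{\bs x}v|^2\,d\bs x\,d\mm .
\end{equation}
For an interval $I$ of the $\zeta$-axis with length $|I|$, we have $|I|\le\mm(I)\le K^2|I|$. By the Cauchy--Schwarz inequality, the physical length of $I$, i.e., its length in $z$, is at most $(|I|\mm(I))^{1/2}$. Equality holds if $I$ lies in one layer.

For $j\ge0$ and $h=2^j$, let $\mathcal P_j$ be the set of maximal dyadic intervals $I$ of the $\zeta$-axis such that
\begin{equation}\label{stop}
|I|\,\mm(3I)\le h^2 .
\end{equation}
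This condition passes to subintervals, holds for short intervals and fails for long ones. Hence $\mathcal P_j$ is a partition of the line, and it refines $\mathcal P_{j+1}$.

\begin{lemma}\label{lem:part}
Let $h=2^j$ and $I\in\mathcal P_j$.
\begin{enumerate}
\item[(i)] We have $\mm(I)\le h^2/|I|\le2\mm(7I)$ and $h/(4K)\le|I|\le h$. The physical length of $I$ is at most $h$.
\item[(ii)] The lengths of adjacent intervals of $\mathcal P_j$ differ by a factor of at most $2$.
\item[(iii)] The interval of $\mathcal P_{j+1}$ containing $I$ has length at most $4|I|$.
\item[(iv)] Any point lies in $25I'$ for only $O(J)$ intervals $I'\in\mathcal P_j$. A segment of physical length at most $6h$ in one closed layer meets $O(J)$ intervals of $\mathcal P_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The dyadic parent $\hat I$ of $I$ satisfies $2|I|\mm(3\hat I)>h^2$ and $3\hat I\subset7I$. Together with \eqref{stop} and $\mm(3\hat I)\le6K^2|I|$, this gives (i).

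Suppose $I'\in\mathcal P_j$ is adjacent to $I$ and $|I'|\le|I|/4$. Then $3\hat I'\subset3I$, so $\hat I'$ satisfies \eqref{stop}, which contradicts the maximality of $I'$. This proves (ii). The dyadic quarters of an interval of $\mathcal P_{j+1}$ satisfy \eqref{stop}, which proves (iii).

By (i), only $O(J)$ different lengths occur in $\mathcal P_j$. The first part of (iv) follows. For the second, cut the segment into six pieces $H$ with $|H|\mm(H)\le h^2$. If $I'\in\mathcal P_j$ meets $H$, then $3\hat I'$ is not contained in $H$, since $\hat I'$ violates \eqref{stop}. Thus $7I'$ contains an endpoint of $H$, and the first part applies.
\end{proof}

\subsection{Local inequalities with absolute constants}

A \emph{cell of level $j$} is a closed box $B=Q\times I$ in the coordinates $(\bs x,\zeta)$, where $Q$ is a dyadic square of side $h=2^j$ and $I\in\mathcal P_j$. Its physical diameter is $h$. Let $B^\uparrow$ be the cell of level $j+1$ that contains $B$, and define
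\[
B^*=25Q\times25I,\qquad \gamma_B=\frac{h^2}{|I|},\qquad [v]_B^2=\frac1{|I|}\int_Q\sup_{\zeta\in I}|v(\bs x,\zeta)|^2d\bs x .
\]
We call $\gamma_B=[1]_B^2$ the conductance of $B$. By Lemma \ref{lem:part},
\begin{equation}\label{gamma}
h\le\gamma_B\le4Kh,\qquad \gamma_B\le\gamma_{B^\uparrow}.
\end{equation}
The mean of $v$ over $B$ with respect to $d\bs x\,d\zeta$ is denoted by $v_B$.

\begin{lemma}\label{lem:local}
Let $B=Q\times I$ be a cell of level $j$, $h=2^j$, and $v\in H^1_{\rm loc}(\mathbb R^3)$.
\begin{enumerate}
\item[(i)] $[v]_B^2\lesssim E_{B^*}(v)+h^{-2}\int_{B^*}\eps v^2d\bs r$.
\item[(ii)] If $B',B''\subset B^*$ are cells of level $j$ or $j+1$ whose $\zeta$-lengths are at least $|I|/4$, then
\[
[v-v_{B''}]_{B'}^2+\gamma_B|v_{B'}-v_{B''}|^2\lesssim E_{B^*}(v).
\]
\item[(iii)] Let $f$ be a product of at most three functions bounded by $1$ on $B$. Suppose each of them either is trilinear in $(\bs x,\zeta)$ or has physical gradient $O(1/h)$. Then
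\[
E_B(fv)+h^{-2}\int_B\eps(fv)^2d\bs r\lesssim E_B(v)+[v]_B^2 .
\]
\item[(iv)] If $v\in\mathcal V$, then $\gamma_Bv_B^2\lesssim J^2E(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $g$ on $25I$, we have $g(\zeta)^2\le2g(\zeta')^2+50|I|\int|g'|^2d\zeta$. Averaging in $\zeta'$ with respect to $\mm$ and using Lemma \ref{lem:part}(i), we obtain
\begin{equation}\label{sup}
\frac1{|I|}\sup_{25I}g^2\lesssim h^{-2}\int_{25I}g^2d\mm+\int_{25I}|g'|^2d\zeta .
\end{equation}
Integration in $\bs x$ gives (i).

Let $w(\zeta)$ be the mean of $v(\cdot,\zeta)$ over $25Q$, and let $\bar v$ be the mean of $w$ over $25I$. Apply \eqref{sup} to $v-w$, integrate over $25Q$, and use the planar Poincar\'e inequality at each height. Since also $\sup|w-\bar v|^2\le25|I|\int|w'|^2d\zeta$, we get
\[
\frac1{|I|}\int_{25Q}\sup_{25I}|v-\bar v|^2d\bs x\lesssim E_{B^*}(v).
\]
Up to constants, the left side bounds $[v-\bar v]^2_{B'}$, $\gamma_B|v_{B'}-\bar v|^2$ and $\gamma_B|v_{B''}-\bar v|^2$. As $\gamma_{B'}\le16\gamma_B$, (ii) follows.

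Since $\mm(I)\le h^2/|I|$, both $h^{-2}\int_Bv^2d\bs x\,d\mm$ and $|I|^{-2}\int_Bv^2d\bs x\,d\zeta$ are at most $[v]_B^2$. A trilinear factor has horizontal gradient $O(1/h)$ and $\zeta$-derivative $O(1/|I|)$. Thus (iii) follows from the product rule and \eqref{energy}.

For (iv), put $B_0=B$ and $B_{k+1}=B_k^\uparrow$. Then $v_{B_k}\to0$ because $v\in L^6$, and $\gamma_{B_k}\ge\gamma_B\max\{1,2^k/(4K)\}$ by \eqref{gamma}. By (ii),
\[
|v_B|\lesssim\sum_{k\ge0}\gamma_{B_k}^{-1/2}E(v)^{1/2}\lesssim J\gamma_B^{-1/2}E(v)^{1/2}.\qedhere
\]
\end{proof}

\begin{rem}
Parts (ii) and (iii) contain a weighted Poincar\'e inequality which is false for ordinary cubes. Let a cube of side $h$ consist of three equal layers with permittivities $K,1,K$. A function equal to $1$ and $-1$ in the outer layers and linear between them has energy of order $h$, while $h^{-2}\min_c\int\eps(v-c)^2d\bs r$ is of order $Kh$.
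\end{rem}

\section{Fast solver for the 3-D capacitance problem in layered media}

In this section, the problem is formulated and the main theorem is stated. The layered energy is then localized by means of a resistor network. After describing the discretization and the evaluation of potentials, we assemble the algorithm.

\subsection{Charges on conductors embedded in multi-layer media}

We make the following assumptions on the conductors.
\begin{enumerate}
\item[(H1)] The conductors $D_1,\dots,D_M\subset[0,R]^3$ are disjoint, and each is a union of closed unit cubes of the integer lattice. We write $D=\bigcup_mD_m$ and $\Gamma=\partial D$.
\item[(H2)] The surface $\Gamma$ is given as a union of $n$ \emph{panels}, labeled by their conductors. These are closed axis-parallel rectangles with integer corners and disjoint relative interiors. Each lies in one closed layer.
\item[(H3)] Every axis-parallel cube meets at most $\kappa$ panels whose diameter is at least the side of the cube.
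\end{enumerate}

\begin{rem}
Rational coordinates can be scaled to integers, and the input consists of the panels, not of the unit cubes. Condition (H3) is the low-density condition of computational geometry (cf. \cite{deberg}). The unit faces of any voxel geometry satisfy it with an absolute $\kappa$. It also allows panels of very different sizes, long thin panels and narrow gaps, provided that few large panels come together at one place. An interface that cuts a side wall splits it into panels, so it is counted in $n$ and may increase $\kappa$.
\end{rem}

Given voltages $\bs U=(U_1,\dots,U_M)$, the potential $u$ minimizes $E$ over the functions in $\mathcal V$ that equal $U_m$ on $D_m$. The charge $\sigma\in\mathcal V'$ is defined by $\langle\sigma,v\rangle=\int\eps\nabla u\cdot\nabla v\,d\bs r$. It annihilates all $v$ that vanish on $D$. The capacitance matrix is the symmetric matrix $\mathsf C$ with $E(u)=\bs U^T\mathsf C\bs U$.

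For a charge $\mu$, we define the energy norm and the screened norms
\begin{equation}\label{norms}
\|\mu\|=\sup_{v\in\mathcal V}\frac{\langle\mu,v\rangle}{E(v)^{1/2}},\qquad
\|\mu\|_h=\sup_{v\in H^1(\mathbb R^3)}\frac{\langle\mu,v\rangle}{\big(E(v)+h^{-2}\int\eps v^2d\bs r\big)^{1/2}},
\end{equation}
and we let $\|\mu\|_h=\|\mu\|$ when $h=\infty$. Thus $\|\mu\|^2=\iint G\,d\mu\,d\mu$, where $G$ is the Green's function of $-\nabla\cdot\eps\nabla$, and $\|\sigma\|^2=E(u)$. The norm of $L^2(\Gamma)$ is written $\|\cdot\|_\Gamma$. The trace inequality on unit cubes and the Sobolev inequality give
\begin{equation}\label{trace}
\|v\|_\Gamma^2\lesssim\|v\|^2_{H^1([0,R]^3)}\lesssim R^2E(v),\qquad\text{hence}\qquad\|\mu\|\lesssim R\|\mu\|_\Gamma .
\end{equation}
Let $U$ be the function on $\Gamma$ that equals $U_m$ on $\partial D_m$. For $\mu\in L^2(\Gamma)$, the inner product of $\mu$ and $\sigma$ in $\mathcal V'$ is $\langle\mu,u\rangle=\int_\Gamma U\mu$. Therefore
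\begin{equation}\label{gauss}
\frac12\|\mu\|^2-\int_\Gamma U\mu=\frac12\|\mu-\sigma\|^2-\frac12\|\sigma\|^2 .
\end{equation}

We count arithmetic operations, comparisons and evaluations of elementary functions, all performed exactly. We write $\Ot(N)$ for a quantity bounded by $CN(\kappa\log(KR/\delta))^C$.

\begin{theorem}\label{thm:main}
Assume \eqref{medium} and {\rm(H1)--(H3)}, and let $\bs U\in\mathbb R^M$ and $0<\delta<1/2$. Algorithm \ref{alg} performs $O(J^3\log(1/\delta))$ iterations and an expected number $\Ot(n+L)$ of operations. It returns a piecewise polynomial density $\mu$ on $\Gamma$ with
\begin{equation}\label{accuracy}
\|\mu-\sigma\|\le\delta\|\sigma\| .
\end{equation}
The total charges $\widetilde Q_m=\int_{\partial D_m}\mu$ satisfy
\begin{equation}\label{capacity}
|\bs W^T(\widetilde{\bs Q}-\mathsf C\bs U)|\le\delta\,(\bs W^T\mathsf C\bs W)^{1/2}(\bs U^T\mathsf C\bs U)^{1/2}\qquad\text{for all }\bs W\in\mathbb R^M .
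\end{equation}
\end{theorem}

In particular, one run gives the $k$th column of $\mathsf C$, with an error of at most $\delta(\mathsf C_{mm}\mathsf C_{kk})^{1/2}$ in the $m$th entry.

\subsection{An equivalent resistor network for the layered energy}

Let $Z$ be the set of panel corners and $\varrho(\bs r)=\dist(\bs r,Z)$. For $0\le j\le J$, consider the trilinear hat functions of the physical grid $2^j\mathbb Z^3$, and let $\theta_j$ be the sum of those centered within distance $2\cdot2^j$ of $Z$. Put $\theta_{-1}=0$. For $j\ge0$ we have $0\le\theta_j\le1$, $|\nabla\theta_j|\lesssim2^{-j}$ and
\begin{equation}\label{theta}
\theta_j=1\quad\text{if }\varrho\le2^j,\qquad\theta_j=0\quad\text{if }\varrho\ge3\cdot2^j .
\end{equation}

Let $\Gamma_j=\Gamma\cap\{\varrho\le3\cdot2^j\}$. Denote by $\mathcal C_j$ the set of cells of level $j$ that meet $\Gamma_j$, and by $\mathcal C_j'$ the set of cells of level $j$ that meet a cell of $\mathcal C_j$. Since $\Gamma_j\subset\Gamma_{j+1}$, we have $B^\uparrow\in\mathcal C'_{j+1}$ whenever $B\in\mathcal C_j'$ and $j<J$. Let $V(B)$ be the set of vertices of $B$. The set of nodes $\mathcal N$ consists of the vertices of the cells in $\mathcal C_0',\dots,\mathcal C_J'$, where vertices of different levels are regarded as different. The network matrix $\mathbb L$ is defined by
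\begin{equation}\label{network}
\bs c^T\mathbb L\bs c=\sum_{j=0}^{J-1}\sum_{B\in\mathcal C_j'}\gamma_B\sum_{a\in V(B)}\sum_{b\in V(B^\uparrow)}(c_a-c_b)^2+\sum_{B\in\mathcal C_J'}\gamma_B\sum_{a\in V(B)}c_a^2 .
\end{equation}
It is symmetric and diagonally dominant. The last sum connects the top level to the ground. Every node reaches the ground through at most $J+1$ edges of conductance at least $1$, so
\begin{equation}\label{ground}
c_a^2\le(J+1)\,\bs c^T\mathbb L\bs c,\qquad a\in\mathcal N .
\end{equation}

\begin{lemma}\label{lem:size}
The network has $O(\kappa nJ^2)$ nodes and edges, and $\mathcal C_J'$ has $O(1)$ cells.
\end{lemma}

\begin{proof}
Let $h=2^j$. The set $\Gamma_j$ is covered by the panels of diameter less than $h$, together with the parts of the other panels inside the cubes of side $6h$ centered at the points of $Z$. By (H3), each such cube meets $O(\kappa)$ of the larger panels. So $\Gamma_j$ is covered by $O(\kappa n)$ rectangles of diameter at most $6h$, each in one closed layer. By Lemma \ref{lem:part}(iv), each of them meets $O(J)$ cells of level $j$. Summing over $j$ gives the first claim. At level $J$, all sides of a cell have length at least $2^J/(4K)\ge R$ in the coordinates $(\bs x,\zeta)$, and $\Gamma$ lies in $[0,R]^3$ in these coordinates too.
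\end{proof}

For a node $a$ of level $j$, put $h_a=2^j$. Let $\psi_a$ be its hat function, which is trilinear in $(\bs x,\zeta)$ on each cell of level $j$. Its support $\omega_a$ consists of eight cells, and we fix one of them, $B_a$. Define
\begin{equation}\label{phi}
\varphi_a=(\theta_j-\theta_{j-1})\psi_a .
\end{equation}
The hat functions of the nodes of level $j$ sum to one on $\Gamma_j$. Hence $\sum_{a\in\mathcal N}\varphi_a=\theta_J=1$ on $\Gamma$. By \eqref{theta}, only $O(1)$ of the functions $\varphi_a$ are nonzero at any point.

A \emph{local family} is a family $\bs e=(e_a)_{a\in\mathcal N}$ of densities $e_a\in L^2(\Gamma)$ supported in $\omega_a$. We put
\begin{equation}\label{N}
q_a=\int_\Gamma e_a,\qquad N(\bs e)^2=\sum_{a\in\mathcal N}\|e_a\|_{h_a}^2+\bs q^T\mathbb L^{-1}\bs q .
\end{equation}
The last term is the power dissipated when the currents $q_a$ are fed into the network.

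\begin{theorem}\label{thm:net}
For every local family $\bs e$ and every $\mu\in L^2(\Gamma)$,
\begin{equation}\label{equiv}
\Big\|\sum_ae_a\Big\|^2\lesssim J^2N(\bs e)^2,\qquad N\big((\varphi_a\mu)_a\big)^2\lesssim J\|\mu\|^2 .
\end{equation}
Moreover, $q_a^2\lesssim K2^J\|e_a\|_{h_a}^2$.
\end{theorem}

\begin{proof}
Let $f_a$ be the sum of the hat functions of the $27$ vertices in $\omega_a$ that have the level of $a$. It equals one on $\omega_a$ and is supported in $64$ cells. By Lemma \ref{lem:part}(ii), these cells lie in $B_a^*$, and their $\zeta$-lengths are at least a quarter of that of $B_a$. Since $q_a=\langle e_a,f_a\rangle$, the last claim follows from \eqref{gamma} and Lemma \ref{lem:local}(iii) with $v=1$.

Let $v\in\mathcal V$ and $c_a=v_{B_a}$. By Lemma \ref{lem:local}(ii) and (iii),
\[
|\langle e_a,v-c_a\rangle|=|\langle e_a,f_a(v-c_a)\rangle|\lesssim\|e_a\|_{h_a}E_{B_a^*}(v)^{1/2}.
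\]
If $a\in V(B)$ and $b\in V(B^\uparrow)$, Lemma \ref{lem:part}(ii) and (iii) show that $B_a$ and $B_b$ satisfy the hypotheses of Lemma \ref{lem:local}(ii). Thus $\gamma_B(c_a-c_b)^2\lesssim E_{B^*}(v)$. By Lemma \ref{lem:part}(iv), each point lies in $O(J^2)$ of the boxes $B^*$ of levels $0,\dots,J$. Lemma \ref{lem:local}(iv) bounds the $O(1)$ terms in the last sum of \eqref{network}. Consequently,
\[
\sum_aE_{B_a^*}(v)+\bs c^T\mathbb L\bs c\lesssim J^2E(v).
\]
The first inequality in \eqref{equiv} now follows from the Cauchy--Schwarz inequality and
\[
\Big\langle\sum_ae_a,v\Big\rangle=\sum_a\langle e_a,v-c_a\rangle+\bs q^T\bs c .
\]

For the second, let $e_a=\varphi_a\mu$ and $S=\sum_a\|e_a\|^2_{h_a}$. Choose $g_a\in H^1(\mathbb R^3)$ with
\[
\langle e_a,g_a\rangle=\|e_a\|_{h_a}^2=E(g_a)+h_a^{-2}\int\eps g_a^2\,d\bs r .
\]
Lemma \ref{lem:local}(iii) and (i) give $E(\varphi_ag_a)\lesssim\|e_a\|_{h_a}^2$. The bounded overlap of the $\varphi_a$ then gives $E(\sum_a\varphi_ag_a)\lesssim S$. Hence $S=\langle\mu,\sum_a\varphi_ag_a\rangle\lesssim\|\mu\|S^{1/2}$, that is, $S\lesssim\|\mu\|^2$.

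It remains to estimate $\bs q^T\mathbb L^{-1}\bs q$. For any $\bs c\in\mathbb R^{\mathcal N}$, let $w_j$ be the sum of $c_a\psi_a$ over the nodes of level $j$, and let $w_{J+1}=0$. Let $\chi_j$ be the sum of $\psi_a$ over the vertices of the cells in $\mathcal C_j$. It equals one on $\Gamma_j$ and vanishes outside the cells of $\mathcal C_j'$. Define
\[
v=\sum_{j=0}^J\theta_j\chi_j(w_j-w_{j+1}).
\]
On $\Gamma$ we have $\theta_j\chi_j=\theta_j$, so summation by parts gives $v=\sum_ac_a\varphi_a$ there. On a cell $B\in\mathcal C_j'$, the function $w_j-w_{j+1}$ is trilinear. It is bounded by $M_B=\max|c_a-c_b|$, where $a\in V(B)$ and $b\in V(B^\uparrow)$, with $c_b=0$ if $j=J$. By Lemma \ref{lem:local}(iii), the $j$th summand of $v$ has energy $O(\gamma_BM_B^2)$ on $B$. Therefore $E(v)\lesssim J\bs c^T\mathbb L\bs c$, and
\[
\bs q^T\bs c=\langle\mu,v\rangle\lesssim J^{1/2}\|\mu\|(\bs c^T\mathbb L\bs c)^{1/2}.
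\]
Taking $\bs c=\mathbb L^{-1}\bs q$ completes the proof.
\end{proof}

\subsection{Piecewise polynomial approximation of the charge density}\label{sec:mesh}

Starting from $[0,2^J)^3$, subdivide a half-open dyadic cube $W$ of side $h_W$ whenever $h_W>1$ and $\dist(W,Z)<4h_W$. This produces $O(nJ)$ leaves. On a leaf $W$,
\begin{equation}\label{leaf}
\varrho\le10h_W,\qquad\text{and}\qquad\varrho\ge4h_W\ \text{ unless }h_W=1 .
\end{equation}
Every panel that meets $3W$ therefore has diameter at least $h_W$, and by (H3) there are $O(\kappa)$ such panels. The $i$th coordinates of their corners are called the \emph{features} of $W$ in direction $i$.

Fix a power of two $t\le1/4$. Partition the $i$th side of $W$ by bisecting an interval as long as its length exceeds both $t$ and its distance to the features in direction $i$. We obtain $O(\kappa\log(2^J/t))$ intervals of length at least $t$, none with a feature in its interior. Such an interval is \emph{regular} if its distance to the features is at least its length. Otherwise all its points are within $2t$ of a feature. These partitions divide the part of each panel in $W$ into rectangles $T=T_1\times T_2$. We call $T$ regular if $T_1$ and $T_2$ are regular.

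Finally, cut the vertical rectangles at the endpoints of the intervals of $\mathcal P_j$, for the five values of $j$ with $h_W\le2^j\le20h_W$. By Lemma \ref{lem:part}(iv), each rectangle is cut $O(J)$ times. The resulting pieces and the horizontal rectangles are the \emph{elements}. Let $X_p$ be the space of functions on $\Gamma$ that are polynomials of degree at most $p$ in each variable on each element. No continuity is required. Let $X_{a,p}\subset X_p$ consist of the functions supported on the elements where $\varphi_a$ is not identically zero.

\begin{lemma}\label{lem:mesh}
We have $\varphi_aX_p\subset X_{a,p+2}$. The functions in $X_{a,p}$ are supported in $\omega_a$ and in $O(1)$ leaves. Each element is used by $O(1)$ of the spaces $X_{a,p}$, $a\in\mathcal N$.
\end{lemma}

\begin{proof}
Suppose $\theta_j-\theta_{j-1}$ is nonzero at a point of the leaf $W$. If $j=0$, then $h_W=1$ by \eqref{theta} and \eqref{leaf}. If $j\ge1$, then $2^{j-1}<\varrho<3\cdot2^j$ at that point, so $2^j/20\le h_W\le2^{j-1}$. In both cases $\theta_j-\theta_{j-1}$ is trilinear on $W$, and $j$ is one of the five values above. Each element in $W$ thus lies in one cell of level $j$. Since $\zeta$ is affine in $z$ on the element, every $\psi_a$ of level $j$ is bilinear there, and it vanishes there unless $a$ is a vertex of that cell. Finally, $\omega_a$ meets $O(1)$ leaves of side at least $h_a/20$.
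\end{proof}

The next theorem is proved in the Appendix. The essential point is that the rate $\alpha$ does not depend on the contrast.

\begin{theorem}\label{thm:approx}
There is an absolute constant $\alpha>0$ such that, for all $t$ and $p$, some $\hat\sigma\in X_p$ satisfies
\[
\|\sigma-\hat\sigma\|\le(KR)^C\big(t^{\alpha}+t^{-3/2}e^{-\alpha p}\big)\|\sigma\|,\qquad\|\hat\sigma\|_\Gamma\le(KR)^Ct^{-3/2}\|\sigma\| .
\]
\end{theorem}

\subsection{Efficient computation of layered potentials}

On each element we use the basis of products of Legendre polynomials. All pairs of layers are treated in a single summation.

\begin{proposition}\label{prop:sum}
For $0<\eta<1/2$ and $1\le h\le\infty$, there is a real symmetric bilinear form $\mathcal G_h$ on $L^2(\Gamma)$ such that
\begin{equation}\label{formerr}
\big|\mathcal G_h(\mu,\mu)-\|\mu\|_h^2\big|\le\eta\|\mu\|_\Gamma^2 .
\end{equation}
Let $n_p=\dim X_p$ and $\Pi=C(p+\log(n_pR/\eta))^C$. After a setup of $(n_p+L)\Pi$ operations, an entry of the matrix of $\mathcal G_h$ on $X_p$ costs at most $\Pi$ operations, and a matrix-vector product costs at most $n_p\Pi$.
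\end{proposition}

\begin{proof}
On $L^2(\eps\,d\bs r)$, the operator $-\eps^{-1}\nabla\cdot\eps\nabla$ is the sum of the commuting nonnegative operators $H_1=-\partial_{x_1}^2$, $H_2=-\partial_{x_2}^2$ and $H_3=-\eps^{-1}\partial_z\eps\partial_z$. Since $\mu\in H^{-1}(\mathbb R^3)$, it has a joint spectral measure $\pi_\mu$ on $[0,\infty)^3$. With $|\xi|=\xi_1+\xi_2+\xi_3$,
\[
\|\mu\|_h^2=\int\frac{d\pi_\mu(\xi)}{y},\qquad y=|\xi|+h^{-2}.
\]
For $w\notin(-\infty,0]$, let $g^{(3)}_w$ be the Green's function of $-\partial_z\eps\partial_z+w\eps$ on the line. Let $g_w^{(1)}=g_w^{(2)}$ be the same function for $\eps\equiv1$. Then
\begin{equation}\label{product}
\int\prod_{i=1}^3\frac1{\xi_i+w_i}\,d\pi_\mu=\iint\prod_{i=1}^3g^{(i)}_{w_i}(r_i,r_i')\,d\mu(\bs r)\,d\mu(\bs r').
\end{equation}
We first approximate $1/y$ by a short sum of such products.

\emph{Step 1: exponential sums.} Let $\beta>0$ be small, let $\Delta$ be a small absolute multiple of $1/\log(1/\beta)$, and put $\tau_k=e^{k\Delta}$. The trapezoidal rule gives (cf. \cite{bm})
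\[
\Big|\frac1y-\Delta\sum_{k\in\mathbb Z}\tau_ke^{-\tau_ky}\Big|\le\frac\beta y,\qquad y>0 .
\]
We keep the terms with $\beta^2\le\tau_k\le\beta^{-2}$. The terms with $\tau_k<\beta^2$ sum to $O(\min\{\beta^2,1/y\})$, so their integral is $O(\|\mu\|_\beta^2)$. The surface $\Gamma$ lies in $3(R+1)$ planes, and on each plane $\int v^2\le\beta\int_{\mathbb R^3}(|\nabla v|^2+\beta^{-2}v^2)$. As $\eps\ge1$, this gives $\|\mu\|_\beta^2\lesssim R\beta\|\mu\|_\Gamma^2$.

For $w>0$, the bound $\eps\ge1$ also gives $|g_w^{(i)}|\le w^{-1/2}$. Since $e^{-\tau y}\le\prod_i(1+\tau\xi_i)^{-1}$, \eqref{product} shows that $\int e^{-\tau y}d\pi_\mu\le\tau^{-3/2}\|\mu\|^2_{L^1(\Gamma)}$. Hence the terms with $\tau_k>\beta^{-2}$ contribute $O(R^3\beta\|\mu\|_\Gamma^2)$.

\emph{Step 2: rational approximation.} For $\lambda\ge0$,
\[
e^{-\lambda}=\frac1{2\pi\ri}\int\frac{e^w}{w+\lambda}\,dw,\qquad w=1-|s|+\ri s,\quad s\in\mathbb R,
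\]
and $|w+\lambda|\ge(1+\lambda)/\sqrt2$ on this contour. On each interval of $s$ between consecutive integers, the integrand extends analytically to a fixed neighborhood, where it is $O(e^{-|s|}/(1+\lambda))$. Truncate at $|s|=O(\log(1/\beta))$, and use interpolatory quadrature at $O(\log(1/\beta))$ Chebyshev points on each interval. We obtain a real function $F(\lambda)=\sum_lb_l/(\lambda+w_l)$ with $O(\log^2(1/\beta))$ terms and $|F(\lambda)-e^{-\lambda}|\le\beta/(1+\lambda)$. It follows that
\[
\Big|\prod_iF(\tau\xi_i)-e^{-\tau|\xi|}\Big|\lesssim\beta\prod_i(1+\tau\xi_i)^{-1}\le\frac{\beta}{\tau|\xi|}.
\]
Define $\mathcal G_h(\mu,\mu)$ as the integral of $\Delta\sum_k\tau_ke^{-\tau_k/h^2}\prod_iF(\tau_k\xi_i)$ against $\pi_\mu$, the sum running over the retained $k$. The total error is
\[
O\big(\beta\log(1/\beta)\|\mu\|^2+R^3\beta\|\mu\|_\Gamma^2\big).
\]
By \eqref{trace}, the choice $\beta=(\eta/R)^C$ gives \eqref{formerr}. The form $\mathcal G_h$ is a combination of $O(\log^8(1/\beta))$ forms of type \eqref{product}, so it suffices to treat one of them.

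\emph{Step 3: sparse factorization.} Each basis function is a product of three one-dimensional factors. A factor is either a point mass or a polynomial on an interval, and in the vertical direction this interval lies in one layer. The matrix of \eqref{product} is the entrywise product of three matrices of one-dimensional interactions $\langle f',g_wf\rangle$. We consider the vertical one, the others being the case $\eps\equiv1$.

We have $g_w(z,z')=y_-(z)y_+(z')$ for $z\le z'$, where $y_\pm$ are suitably normalized homogeneous solutions decaying at $\pm\infty$. In each layer they are combinations of $e^{\sqrt w z}$ and $e^{-\sqrt wz}$. Two sweeps through the interfaces give all coefficients in $O(L+1)$ operations.

Mark all endpoints and point masses of the factors. Build a balanced binary tree whose leaves are the marked points and the open gaps between them, in their natural order. Every factor is a sum of $O(\log n_p)$ pieces, each a point mass at a leaf or a polynomial on the interval of a tree node. Given two pieces $f$ and $f'$, let $\nu$ be the lowest common ancestor of their nodes. There are four cases.
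\begin{itemize}
\item If $f$ is in the left and $f'$ in the right subtree of $\nu$, the interaction is $\langle f,y_-\rangle\langle f',y_+\rangle$. The opposite position is symmetric.
\item If $\nu$ is the node of $f$, then on $\nu$ the function $g_wf$ is a combination of $y_-,y_+,1,z,\dots,z^p$. Indeed, for a polynomial $f$ the equation has the particular solution $\sum_kf^{(2k)}/(\eps w^{k+1})$. The interaction is thus a sum of $p+3$ products of a coefficient depending on $f$ and a moment of $f'$. The case where $\nu$ is the node of $f'$ but not of $f$ is symmetric.
\end{itemize}
All these coefficients and moments have closed forms. For a fixed $\nu$ and a fixed case, the pairs $(f,f')$ form a Cartesian product, and each piece takes part for $O(\log n_p)$ nodes $\nu$. The one-dimensional matrix is therefore $\mathbb A\mathbb B^T$, where each row of $\mathbb A$ and $\mathbb B$ has $O((p+1)\log^2n_p)$ nonzero entries.

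The entrywise product of three such matrices has the same form, with rows given by the Kronecker products of the three rows. After the column indices that occur have been sorted, an entry is one sparse inner product, and a matrix-vector product consists of two sparse multiplications.
\end{proof}

\subsection{The algorithm}

Using Theorem \ref{thm:approx}, choose in turn $t$, a degree $p_0$ and $\eta$ so that, for any voltages, some $\hat\sigma\in X_{p_0}$ satisfies
\begin{equation}\label{param}
\|\hat\sigma-\sigma\|\le\frac\delta2\|\sigma\|,\qquad3\eta\|\hat\sigma\|_\Gamma^2\le\frac{\delta^2}4\|\sigma\|^2 .
\end{equation}
We can take $\log(1/t)$, $p_0$ and $\log(1/\eta)$ to be $O(\log(KR/\delta))$. Define the quadratic forms
\[
A(\mu)=\mathcal G_\infty(\mu,\mu)+2\eta\|\mu\|_\Gamma^2,\qquad S_a(e)=\mathcal G_{h_a}(e,e)+2\eta\|e\|_\Gamma^2 .
\]
By \eqref{formerr},
\begin{equation}\label{Abounds}
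\|\mu\|^2+\eta\|\mu\|_\Gamma^2\le A(\mu)\le\|\mu\|^2+3\eta\|\mu\|_\Gamma^2,
\end{equation}
and the same holds for $S_a$ with $\|\cdot\|_{h_a}$. For $e_a\in X_{a,p}$, put
\[
\widetilde N(\bs e)^2=\sum_aS_a(e_a)+\bs q^T\mathbb L^{-1}\bs q .
\]
By Theorem \ref{thm:net} and the bounded overlap in Lemma \ref{lem:mesh}, there are $\Lambda_1=CJ^2$ and $\Lambda_2=CJ$, independent of $p$, such that
\begin{equation}\label{Lambda}
A\Big(\sum_ae_a\Big)\le\Lambda_1\widetilde N(\bs e)^2,\qquad\widetilde N\big((\varphi_a\mu)_a\big)^2\le\Lambda_2A(\mu).
\end{equation}

The algorithm decreases $\mathcal J(\mu)=\frac12A(\mu)-\int_\Gamma U\mu$. Multiplication by $\varphi_a$ raises the degree by two, so we let the degree grow by two in each step. This avoids the need for a projection that is stable in the layered energy norm. Given $\mu_k\in X_{p_0+2k}$, we minimize
\begin{equation}\label{Phi}
\Phi_k(\bs e)=\mathcal J'(\mu_k)\Big[\sum_ae_a\Big]+\frac{\Lambda_1}2\widetilde N(\bs e)^2,\qquad e_a\in X_{a,p_0+2k+2}.
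\end{equation}
In the basis of $X_{a,p_0+2k+2}$, let $\mathbb S_a$ be the matrix of $S_a$. Let $\bs i_a$ and $\bs b_a$ represent the functionals $e\mapsto\int_\Gamma e$ and $-\mathcal J'(\mu_k)/\Lambda_1$. The minimizer satisfies $\mathbb S_ae_a+c_a\bs i_a=\bs b_a$ with $\bs c=\mathbb L^{-1}\bs q$. Eliminating $e_a$, we find
\begin{equation}\label{step}
(\mathbb L+\mathbb D)\bs c=\big(\bs i_a^T\mathbb S_a^{-1}\bs b_a\big)_{a\in\mathcal N},\qquad e_a=\mathbb S_a^{-1}(\bs b_a-c_a\bs i_a),
\end{equation}
where $\mathbb D$ is diagonal with entries $\bs i_a^T\mathbb S_a^{-1}\bs i_a\ge0$. Terms belonging to a trivial local space are zero. Thus $\mathbb L+\mathbb D$ describes the network with a local capacitance added between each node and the ground, and it is diagonally dominant.

The $a$th entry of $\mathbb D$ equals $\sup q_a^2/S_a(e_a)$, which is $O(K2^J)$ by Theorem \ref{thm:net}. We may assume $\kappa\le n$, and $n\lesssim R^3$. Hence \eqref{ground} and Lemma \ref{lem:size} give
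\begin{equation}\label{DL}
\mathbb D\le\Lambda_3\mathbb L,\qquad\Lambda_3=(KR)^C .
\end{equation}
The system in \eqref{step} is solved by the following result.

\begin{proposition}[Spielman and Teng \cite{st}]\label{prop:st}
Let $\mathbb M$ be symmetric, positive definite and weakly diagonally dominant, with $m$ nonzero entries. Given $\bs b$ and $0<\beta<1/2$, a randomized algorithm returns $\tilde{\bs c}$ with $\|\tilde{\bs c}-\mathbb M^{-1}\bs b\|_{\mathbb M}\le\beta\|\mathbb M^{-1}\bs b\|_{\mathbb M}$ in expected time $O(m\log^Cm\,\log(1/\beta))$.
\end{proposition}

\begin{algorithm}[ht]
\caption{Charge on conductors in a layered medium}\label{alg}
\begin{algorithmic}
\State Choose $t$, $p_0$ and $\eta$ as in \eqref{param}.
\State Build the elements of Section \ref{sec:mesh} and the network \eqref{network}.
\State Set $\mu_0=0$ and $k_*=\lceil\frac43\Lambda_1\Lambda_2\log(2/\delta^2)\rceil$.
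\For{$k=0\to k_*-1$}
\State Compute all $\bs b_a$ and $\mathbb S_a$ for the degree $p_0+2k+2$ by Proposition \ref{prop:sum}.
\State Invert the matrices $\mathbb S_a$ and form $\mathbb D$.
\State Solve the system in \eqref{step} by Proposition \ref{prop:st} with $\beta=1/(2+2\Lambda_3)$.
\State Set $\tilde e_a=\mathbb S_a^{-1}(\bs b_a-\tilde c_a\bs i_a)$ and $\mu_{k+1}=\mu_k+\sum_a\tilde e_a$.
\EndFor
\State Return $\mu=\mu_{k_*}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and complexity}

In this section, we prove Theorem \ref{thm:main}. We first show that the inexact network solve retains most of the decrease of $\Phi_k$.

\begin{lemma}\label{lem:inexact}
In each step, $\Phi_k(\tilde{\bs e})\le\frac34\min\Phi_k$.
\end{lemma}

\begin{proof}
Let $\bs e$ and $\bs c$ solve \eqref{step}, and let $\bs y=\tilde{\bs c}-\bs c$. Then $\tilde e_a-e_a=-y_a\mathbb S_a^{-1}\bs i_a$. Using \eqref{DL} twice, and $\bs c^T\mathbb L\bs c=\bs q^T\mathbb L^{-1}\bs q$, we obtain
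\[
\begin{split}
\widetilde N(\tilde{\bs e}-\bs e)^2&=\bs y^T\mathbb D\bs y+\bs y^T\mathbb D\mathbb L^{-1}\mathbb D\bs y\le(1+\Lambda_3)\,\bs y^T\mathbb D\bs y\\
&\le(1+\Lambda_3)^2\beta^2\,\bs c^T\mathbb L\bs c\le\tfrac14\widetilde N(\bs e)^2 .
\end{split}
\]
Since $\bs e$ minimizes the quadratic \eqref{Phi}, we have $\Phi_k(\bs e)=-\frac{\Lambda_1}2\widetilde N(\bs e)^2$ and $\Phi_k(\tilde{\bs e})=\Phi_k(\bs e)+\frac{\Lambda_1}2\widetilde N(\tilde{\bs e}-\bs e)^2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Accuracy.} Let $\vartheta=1/(\Lambda_1\Lambda_2)$ and $\Delta_k=\mathcal J(\mu_k)-\mathcal J(\hat\sigma)$. As $\hat\sigma-\mu_k\in X_{p_0+2k}$, Lemma \ref{lem:mesh} allows the choice $e_a=\vartheta\varphi_a(\hat\sigma-\mu_k)$ in \eqref{Phi}. The second inequality in \eqref{Lambda} gives
\[
\min\Phi_k\le\vartheta\mathcal J'(\mu_k)[\hat\sigma-\mu_k]+\frac\vartheta2A(\hat\sigma-\mu_k)=-\vartheta\Delta_k .
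\]
Also $\min\Phi_k\le0$. By the first inequality in \eqref{Lambda} and Lemma \ref{lem:inexact},
\[
\Delta_{k+1}-\Delta_k\le\Phi_k(\tilde{\bs e})\le-\tfrac34\vartheta\max\{\Delta_k,0\}.
\]
From \eqref{gauss}, \eqref{Abounds} and \eqref{param}, we have
\[
\mathcal J(\mu)\ge\frac12\|\mu-\sigma\|^2-\frac12\|\sigma\|^2\quad\text{for all }\mu,\qquad\mathcal J(\hat\sigma)\le\frac{\delta^2}4\|\sigma\|^2-\frac12\|\sigma\|^2 .
\]
In particular $\Delta_0\le\frac12\|\sigma\|^2$, and the choice of $k_*$ gives $\Delta_{k_*}\le\frac{\delta^2}4\|\sigma\|^2$. Therefore $\frac12\|\mu_{k_*}-\sigma\|^2\le\frac{\delta^2}2\|\sigma\|^2$, which is \eqref{accuracy}. If $u_{\bs W}$ is the potential for the voltages $\bs W$, then $\bs W^T(\widetilde{\bs Q}-\mathsf C\bs U)=\langle\mu-\sigma,u_{\bs W}\rangle$. This proves \eqref{capacity}.

\emph{Setup cost.} After sorting the interfaces and forming prefix sums, $\zeta$ and $\mm$ can be evaluated by binary search. The interval of $\mathcal P_j$ containing a given point is then found with $O(J)$ tests of \eqref{stop}.

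To locate the panels, descend through the physical dyadic cubes $W$ with $h_W\ge1$ and $\dist(W,Z)\le10h_W$. For each of them, extract the list of panels meeting $9W$ from the list of its parent. There are $O(n)$ such cubes of each size. A list contains $O(\kappa)$ panels of diameter at least $h_W$, and each smaller panel appears in $O(1)$ lists of that size. The work is thus $\Ot(n)$. These lists give the features of all leaves and the rectangles in the proof of Lemma \ref{lem:size}. Hence the $\Ot(n)$ elements, the network and the local spaces are obtained in $\Ot(n+L)$ operations.

\emph{Iteration cost.} There are $k_*=O(J^3\log(1/\delta))$ steps, so all degrees are $\Ot(1)$. The spaces $X_p$ have dimension $\Ot(n)$, and by Lemma \ref{lem:mesh} the local spaces have dimension $\Ot(1)$. We apply Proposition \ref{prop:sum} with $h=1,2,\dots,2^J$ and $h=\infty$. One matrix-vector product gives all $\bs b_a$, and $\Ot(n)$ entries give all $\mathbb S_a$, at a total cost of $\Ot(n+L)$. The local inversions cost $\Ot(n)$. By Lemma \ref{lem:size} and Proposition \ref{prop:st}, the network solve has expected cost $\Ot(n)$. Summing over the steps completes the proof.
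\end{proof}

\section{Conclusion}

In this paper, we have shown that the capacitance problem for rectilinear conductors of low density in a layered medium can be solved in nearly linear expected time in exact arithmetic. The number of interfaces enters additively. The contrast, the range of length scales and the accuracy enter through logarithms. The boxes defined by \eqref{stop} make this possible: their local inequalities are the same for every medium, and few of them are needed around each panel.

Three questions remain for future work. A side wall that crosses many thin layers increases $\kappa$, unless it is divided into many small panels, and basis functions extending across interfaces might remove this cost. Slanted faces would need a different summation scheme and a new approximation theorem. Finally, a practical version would require smaller logarithmic factors and an analysis of rounding errors, which we have not given.

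\appendix
\section{Proof of the approximation theorem}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We first show that little energy lies close to the conductors. The passage from a Hardy inequality to boundary decay is a known argument (cf. \cite{davies}). Here the Hardy constant is independent of $K$ because horizontal reflections preserve $\eps$. Let $d(\bs r)=\dist(\bs r,D)$.

\begin{lemma}\label{lem:decay}
There is an absolute $\alpha_0\in(0,1/2]$ such that $E_{\{d<\tau\}}(u)\lesssim\tau^{2\alpha_0}E(u)$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Let $O$ be a lattice cube of $D$, and let $Y$ be the unit cube centered at one of its vertices. After translating and reflecting the axes, $Y=(-\frac12,\frac12)^3$ and $O\cap Y=\{\bs r\in Y:r_1,r_2,r_3\ge0\}$. The permittivity is constant on each of the halves $r_3>0$ and $r_3<0$. For $v\in H^1(Y)$ vanishing on $O$, put
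\[
v_1=v(|r_1|,r_2,r_3),\qquad v_2=v(|r_1|,|r_2|,r_3).
\]
The functions $v-v_1$, $v_1-v_2$ and $v_2$ have sum $v$ and energy $O(E_Y(v))$. They vanish for $r_1>0$, $r_2>0$ and $r_3>0$, respectively. Apply the one-dimensional Hardy inequality to the $i$th of them on the segments $-\frac12<r_i<0$. On these segments $\eps$ is constant and $|r_i|\le\dist(\bs r,O)$. Hence
\[
\int_Y\frac{\eps v^2}{\dist(\bs r,O)^2}\,d\bs r\lesssim E_Y(v).
\]
If a point of a unit cube centered at a lattice point has $d<1/2$, its nearest cube $O\subset D$ has that lattice point as a vertex. From now on let $v=u-U_m$ within distance $1/2$ of $D_m$. Summing over $O$ and $Y$, we obtain an absolute $C_H$ with
\begin{equation}\label{hardy}
\int_{d<1/2}\frac{\eps v^2}{d^2}\le C_HE(u),\qquad\int_{d<1/2}\frac{\eps w^2}{d^2}\le C_HE(w)
\end{equation}
for all $w\in\mathcal V$ vanishing on $D$.

We may assume $\tau\le1/8$. Let $f=(\max\{d,\tau\}^{-\alpha_0}-4^{\alpha_0})_+$, so that $f=0$ for $d\ge1/4$ and $|\nabla f|\le\alpha_0(f+4^{\alpha_0})/d$. Since $\langle\sigma,f^2v\rangle=0$, \eqref{hardy} gives
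\[
E(fv)=\int\eps v^2|\nabla f|^2\le2\alpha_0^2C_HE(fv)+CE(u).
\]
Choosing $\alpha_0$ with $2\alpha_0^2C_H\le1/2$, we get $E(fv)\lesssim E(u)$. On $\{d<\tau\}$, the function $f$ is a constant not less than $(1-2^{-\alpha_0})\tau^{-\alpha_0}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $\Sigma$ be the union of the panel edges, and let $\Sigma_0\supset\Sigma$ be the union of all edges of the unit lattice cubes in $[0,R]^3$. Write $Y(\bs r,\tau)$ for the open cube with center $\bs r$ and side $2\tau$.

\emph{Step 1: the density.} Let $\bs r\in\Gamma$ and $0<\tau\le\min\{1,\dist(\bs r,\Sigma)\}$. A panel that meets $Y(\bs r,\tau)$ contains a full cross-section of it. Parallel lattice planes are at least $1$ apart and the panels have disjoint interiors, so there is only one such panel. Thus $D$ fills one half of the cube, and by (H2) $\eps$ is constant on the other half. If $w\in H^1(Y(\bs r,\tau))$ vanishes on the first half and is harmonic in the second, odd reflection and the mean value property give
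\begin{equation}\label{point}
|\eps\partial_\nu w(\bs r)|^2\lesssim K\tau^{-3}E_{Y(\bs r,\tau)}(w),
\end{equation}
where $\nu$ points out of $D$. Put $s=-\eps\partial_\nu u$ on $\Gamma\setminus\Sigma$. By Green's formula, $\langle\sigma,v\rangle=\int_\Gamma sv$ for $v\in C_c^\infty(\mathbb R^3\setminus\Sigma_0)$. These functions are dense in $\mathcal V$, since segments have zero capacity.

\emph{Step 2: the part near the edges.} For $\tau\le1/2$, let $A_\tau$ be the set of $\bs r\in\Gamma$ with $\tau/2<\dist(\bs r,\Sigma_0)\le\tau$. Apply \eqref{point} to $u-U_m$ with radius $\tau/2$, integrate over $A_\tau$, and use Lemma \ref{lem:decay}. This gives
\[
\int_{A_\tau}s^2\lesssim K\tau^{-1}E_{\{d<\tau\}}(u)\lesssim K\tau^{2\alpha_0-1}\|\sigma\|^2 .
\]
On each unit face, $A_\tau$ lies in four strips of width $\tau$. In a cross-section perpendicular to a strip, the trace of an $H^1$ function of two variables belongs to $L^{2/\alpha_0}$. H\"older's inequality and \eqref{trace} therefore give $\int_{A_\tau}v^2\lesssim R^2\tau^{1-\alpha_0}E(v)$ for $v\in\mathcal V$. Hence
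\[
\int_{A_\tau}|sv|\lesssim K^{1/2}R\,\tau^{\alpha_0/2}\|\sigma\|E(v)^{1/2}.
\]
Summing over all dyadic $\tau\le1/2$ shows that $\langle\sigma,v\rangle=\int_\Gamma sv$ for every $v\in\mathcal V$. The rectangles that are not regular lie within $2t$ of $\Sigma_0$. Summing over $\tau\le2t$, we see that the restriction of $s$ to them has energy norm $O(K^{1/2}Rt^{\alpha_0/2}\|\sigma\|)$. We set $\hat\sigma=0$ there.

\emph{Step 3: the regular rectangles.} Let $T=T_1\times T_2$ be regular, in the leaf $W$, and let $\bs r\in T$. Along any panel edge, at least one of the two coordinates tangential to $T$ is constant. If the edge meets $3W$, that constant is a feature. Hence $\dist(\bs r,\Sigma)\ge t$.

Fix $i\in\{1,2\}$, put $l=|T_i|\ge t$, and let $\partial_i$ be the derivative along $T_i$. The cube $Y(\bs r,l)$ lies in $3W$, so by regularity it meets no panel perpendicular to $T_i$. If $T_i$ is vertical, the cube meets no interface either, because the panel containing $T$ lies in one layer and its top and bottom are features. Thus $D$ and $\eps$ are invariant in the direction of $T_i$ within $Y(\bs r,l)$.

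Difference quotients $w$ of $u$ in this direction vanish on $D$ and solve the equation outside $D$. They satisfy $E(fw)=\int\eps w^2|\nabla f|^2$ for Lipschitz cut-offs $f$ compactly supported in the cube. Passing to the limit and repeating on $k$ nested cubes, we obtain
\[
E_{Y(\bs r,l/2)}(\partial_i^ku)\le(Ck/l)^{2k}E(u),\qquad k\ge1 .
\]
Now \eqref{point} with $\tau=t/2$ gives
\[
|\partial_i^ks(\bs r)|\lesssim K^{1/2}t^{-3/2}\,k!\,(C/l)^k\|\sigma\|,\qquad k\ge0,\quad\bs r\in T .
\]
On each line of $T$ parallel to $T_i$, the function $s$ therefore extends holomorphically to a neighborhood of $T_i$ of radius $l/C$, where it is $O(K^{1/2}t^{-3/2}\|\sigma\|)$. By Bernstein's theorem, polynomials of degree $p$ approximate it uniformly with error $O(K^{1/2}t^{-3/2}e^{-\alpha_1p}\|\sigma\|)$, for an absolute $\alpha_1>0$.

Let $P_i$ be the $L^2$ projection onto degree $p$ in the $i$th variable, and set $\hat\sigma=P_1P_2s$ on $T$. Then $\hat\sigma\in X_p$, $\|\hat\sigma\|_{L^2(T)}\le\|s\|_{L^2(T)}$, and
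\[
\|s-\hat\sigma\|_{L^2(T)}\le\|s-P_1s\|_{L^2(T)}+\|s-P_2s\|_{L^2(T)}.
\]
The area of $\Gamma$ is $O(R^3)$. Summing over $T$ and using \eqref{trace} and Step 2, we obtain both estimates with $\alpha=\min\{\alpha_0/2,\alpha_1\}$.
\end{proof}

\end{document}
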